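\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Learning Static Prices by Pricing Few Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples a seller needs in order to learn one fixed price vector that obtains a $1-\eps$ fraction of the optimal welfare in online resource allocation, with $m$ resources and $n$ heterogeneous agents who arrive in arbitrary order. Teng and Wang \cite{TW26} proved that $\widetilde O(m/\eps^2)$ samples per agent suffice for generic distributions.

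Under the same assumptions, we replace $m$ by the \emph{packing number} $\kappa\le\min\{m,n/B\}$ of the market, where $B$ is the smallest budget. More precisely, $\lceil\widetilde O(\min\{m,\kappa/\eps^2\}/(\eps^2B))\rceil$ samples per agent suffice. The dependence on $m$ thus drops from linear to polylogarithmic when the budgets are proportional to the number of agents, or when the bundles are dense. The learner lowers each budget by an independent exponential random variable and posts the dual prices of the empirical linear program. We show that after this perturbation no feasible allocation exhausts more than $\widetilde O(\kappa/\eps^2)$ resources, so only that many prices are nonzero. Without the perturbation, dual prices need $\Omega(m/B)$ samples per agent even when $\kappa$ is constant.
\end{abstract}

\section{Introduction}

A seller holds limited stocks of $m$ resources and meets $n$ agents one at a time. Each agent has a menu of ways to be served, and each of them has a value and uses some amount of every resource. The seller cannot revise past allocations and wants the total value, or \emph{welfare}, to be nearly optimal. The simplest mechanism for this task is \emph{static pricing}: announce one price per resource before the sale, and let every agent choose.

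We consider agents whose requests are independent draws from unknown, non-identical distributions, from which the seller has samples. Ghuge, Singla, and Wang \cite{GSW25} showed that one sample per agent gives a $(1-\eps)$-approximation when the budgets are polynomial in $\eps^{-1}\log(nm)$. Faw, Singla, and Wang \cite{FSW26} lowered the required budget to $O(\eps^{-2}\log(m/\eps))$. Both mechanisms show different prices to different agents. For static pricing, Teng and Wang \cite{TW26} proved that the dual prices of the empirical linear program work, given $\widetilde O(m/\eps^2)$ samples per agent. Their bound has two weaknesses in comparison.
\begin{itemize}
\item \emph{Linear growth in $m$:} The analysis pays for every coordinate of the price vector. The non-static mechanisms pay only powers of $\log m$.
\item \emph{No gain from large budgets:} The bound stays the same as the budgets grow, so it never reaches a single sample.
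\end{itemize}
The first weakness is the more basic one. It also appears in the classical analyses of sampled dual prices \cite{DH09,AWY14,MR14}, and it suggests the following question.

\begin{quote}
\emph{Can a near-optimal \textbf{static} price vector be learned from far \textbf{fewer samples than there are resources}, even when each request may use all the resources?}
\end{quote}

\subsection{Model}

We work in the model of \cite{TW26}. The only new notion is the packing number.

\subsubsection{Online Resource Allocation}

Resource $j\in[m]$ has budget $B_j\le n$, and $B=\min_jB_j$. Agent $i\in[n]$ independently draws a request $\gamma_i=(v_i,a_i,\Theta_i)$ from $\D_i$. A decision $\theta\in\Theta_i$ has value $v_i(\theta)\ge0$ and consumption $a_i(\theta)\in[0,1]^m$. Every menu $\Theta_i$ has at most $A$ decisions, one of which is null, with zero value and zero consumption.

The benchmark is the value of the configuration LP, which we assume to be finite. Here $x_i(\gamma_i,\cdot)$ ranges over probability distributions on $\Theta_i$:
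\begin{equation}\label{eq:lp}
\opt=\max_x\ \sum_i\E\sum_\theta x_i(\gamma_i,\theta)\,v_i(\theta)
\quad\text{s.t.}\quad
\sum_i\E\sum_\theta x_i(\gamma_i,\theta)\,a_{i,j}(\theta)\le B_j\quad\forall j .
\end{equation}
It is at least the expected optimal welfare in hindsight.

Define the \emph{size} of a decision as $\max_j a_{i,j}(\theta)/B_j$, the largest share of a budget that it uses. The \textbf{packing number} $\kappa$ is the value of \eqref{eq:lp} with sizes in place of values, or $1$ if that is larger. For equal budgets and $0/1$ bundles, it is the largest number of agents that the LP can serve, divided by $B$. A size is at most $1/B$, and it is also at most $\sum_j a_{i,j}(\theta)/B_j$. Hence
\[
\kappa\le\min\{m,\ n/B\}.
\]
As in \cite{TW26}, $\widetilde O$ hides powers of $\log(mnA/\eps)$.

\subsubsection{Pricing Mechanisms}

A static pricing is a vector $\lambda\in\R^m_{\ge0}$. Decision $\theta$ then has utility $v_i(\theta)-\langle\lambda,a_i(\theta)\rangle$. While at least one unit of every resource remains, each arriving agent takes a decision of maximum utility. After that, either the sale stops or each agent takes her best decision that still fits. All our results hold under both conventions. An adversary who sees all the requests chooses the arrival order and breaks ties.

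\subsubsection{Learning from Samples}

The learner receives $N$ independent samples from each $\D_i$ and outputs a price vector. We call the instance \emph{generic} if, for every fixed $\lambda\ge0$ and every $i$, almost surely no two decisions of $\gamma_i$ with different consumption have the same utility. The genericity assumption of \cite{TW26} implies this one. We place no bound on values or on densities.

\subsection{Main Results}

Our main result answers the question positively whenever the packing number is small.

\begin{Theorem}[Informal Theorem~\ref{thm:main}]\label{thm:informal}
For generic distributions and $B=\Omega(\eps^{-2}\log(m/\eps))$, a static pricing with expected welfare at least $(1-\eps)\opt$ can be learned by solving one linear program on
\[
N=\left\lceil\widetilde O\left(\frac{\min\{m,\ \kappa/\eps^2\}}{\eps^2B}\right)\right\rceil
\]
samples from each distribution. The learner does not need to know $\kappa$.
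\end{Theorem}

Since $\eps^2B\ge1$, the theorem replaces the bound $\widetilde O(m/\eps^2)$ of \cite[Theorem~2.1]{TW26} by $\widetilde O(\kappa/\eps^2)$. Three special cases show the difference.
\begin{itemize}
\item If $B=\Omega(n)$, then $\kappa=O(1)$ for arbitrary bundles. The dependence on $m$ is then polylogarithmic.
\item If the budgets are equal and every non-null bundle is a set of at least $d$ resources, then $\kappa\le m/d$ for arbitrary $n$. For $d=\Omega(m)$ the dependence on $m$ is again polylogarithmic.
\item A single sample per agent suffices once $B\ge\widetilde\Omega(\min\{m,\sqrt n\}/\eps^2)$.
\end{itemize}

The improvement comes from a structural fact: most resources can be given away for free.

\begin{Theorem}[Informal; part of Theorem~\ref{thm:main}]\label{thm:informal-sparse}
The learned price vector has $\widetilde O(\kappa/\eps^2)$ nonzero entries. In particular, every generic market with $B=\Omega(\eps^{-2}\log(m/\eps))$ has a near-optimal static pricing that charges for only this many resources.
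\end{Theorem}

When $\kappa$ is comparable to $m$, or when the menus have size exponential in $m$, the minimum in Theorem~\ref{thm:informal} is attained by $m$. Our gain over \cite{TW26} is then only a factor of about $B$, and it comes from standard relative-error estimates. We prove that the number of nonzero prices must grow linearly in $\kappa$. We do not know whether the number of samples must.

\subsection{Technical Overview}

It is not enough to approximate an optimal dual solution by a sparse vector. Genericity allows the demand to change by a constant factor under an arbitrarily small change in prices, so an approximately optimal dual solution can be a very poor pricing. We instead construct a nearby linear program whose \emph{exact} dual solution is sparse.

\paragraph{Ideas for sparsity.} We lower each budget by an independent exponential variable whose mean is an $\eta$ fraction of that budget, where $\eta=\eps/\ln(m/\eps)$.
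\begin{itemize}
\item \textbf{There are few load patterns.} The load vector of a feasible allocation can be matched, up to an $\eta$ fraction of every budget, by a combination of $\widetilde O(\kappa/\eta^2)$ sampled bundles. So at this accuracy there are only $\exp(\widetilde O(\kappa/\eta^2))$ patterns.
\item \textbf{A feasible pattern is close to few budgets.} Fix a pattern. Given that a perturbed budget is low enough to come within $\eta$ of the pattern, it lies more than $\eta$ below the pattern with constant probability. It is therefore exponentially unlikely that the pattern is close to many budgets and violates none.
\end{itemize}
A union bound over the patterns bounds the number of tight constraints of all feasible allocations at once. Complementary slackness then makes the dual sparse.

\paragraph{Ideas for sample complexity.} The rest follows the plan of \cite{TW26}: bound the number of tied samples, prove uniform convergence of the demand, and apply weak duality. We need uniform convergence only over sparse vectors, and we prove it with relative error. We also omit their dummy requests, which make every price positive. Weak duality needs high demand only on the resources that have a price.

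\subsection{Discussion on the Perturbation and the Assumptions}

\subsubsection{Why Perturb the Budgets?}

The learner of \cite{TW26}, apart from its infinitesimal dummy requests, scales all budgets by a common factor and posts the empirical dual prices. No better analysis of this rule can give Theorem~\ref{thm:informal}.

\begin{Proposition}\label{prop:plain}
For all integers $B\ge2$ and $m\ge 16B$, there is a generic instance with all budgets equal to $B$, $A=2$, and $\kappa\le5$ with the following property. Let $N\le m/(16B)$, and solve the empirical LP with any common budget $b\in(1,B]$. Then every optimal dual price vector has expected welfare at most $3e^{-B/3}\opt$.
\end{Proposition}

\begin{proof}
There are $4B$ ordinary agents. Each draws a uniform type $j\in[m]$ and wants the bundle $(\one+e_j)/2$, with a value uniform in $[1,1+\frac1{2m}]$. One more agent arrives last. She wants the bundle $\one$, with a value uniform in $[H,2H]$, where $H=8Be^{B/3}$. Thus $\kappa\le n/B\le5$ and $\opt\ge H$.

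Fix the samples, an optimal solution of the empirical LP, and optimal dual prices $\lambda$. Let $q_j$ be the served mass of type $j$. The load of resource $j$ is $q_j/2$ plus a term that does not depend on $j$. Some $q_j$ is positive, because $b>1$. A resource with a positive price is tight, so its load is maximal and its $q_j$ is positive. Hence at most $4BN\le m/4$ resources have a positive price.

Suppose $\lambda\ne0$, and let $j$ have the largest price. A served sample of type $j$ has nonnegative utility, so
\[
\tfrac12\|\lambda\|_1\left(1+\tfrac1m\right)\le\tfrac12(\|\lambda\|_1+\lambda_j)\le1+\tfrac1{2m}.
\]
In every case, therefore, $\|\lambda\|_1/2<1$. A fresh ordinary agent whose type has price zero strictly prefers to buy.

By Theorem~\ref{thm:bernstein}, at least $2B$ ordinary agents prefer to buy, except with probability $e^{-B/3}$. Then either they use up the whole stock, or one of them finds less than one unit of some resource. In both cases the last agent is not served. The expected welfare is at most $8B+2He^{-B/3}=3He^{-B/3}$.
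\end{proof}

For constant $\eps$ and a suitable $B=\mathrm{polylog}(m)$, the perturbed learner needs one sample per agent on this instance, while the unperturbed one needs $m/\mathrm{polylog}(m)$.

\subsubsection{Why Not Even Fewer Prices?}

The sparsity bound in Theorem~\ref{thm:main} is linear in $\kappa$ and in $\log A$. Both factors are necessary.

\begin{Proposition}\label{prop:tight}
For all integers $k,d\ge1$ and $B\ge d$, there is a generic instance with $\kappa\le3k$ and $A=2^d$ in which every static pricing with expected welfare at least $\opt/2$ has at least $kd/3$ nonzero prices.
\end{Proposition}

\begin{proof}
Split $m=kd$ resources, each of budget $B$, into $k$ blocks of size $d$. Each block has $2B$ agents with additive values over its subsets, and their item values are independent and uniform in $[1,2]$. After all of them, one agent per resource arrives and wants one unit of it, with a value uniform in $[H,H+1]$. Then $\kappa\le n/B\le3k$ and $\opt\ge mH$.

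Every additive agent takes each free resource of her block while it lasts. The late agent of a free resource is therefore never served. With $s$ nonzero prices the welfare is at most $s(H+1)+2mB$, and the claim follows for large $H$.
\end{proof}

\subsubsection{What If the Distributions Are Not Generic?}

Without genericity a near-optimal static pricing need not exist; see \cite[Section~1.4.2]{TW26}. Our sample bound does not depend on how generic the instance is, so arbitrarily small price noise removes the assumption.

\begin{Corollary}\label{cor:nongeneric}
Consider arbitrary distributions, with budgets and sample size as in Theorem~\ref{thm:main}, and any $\delta>0$. One can learn a vector $\lambda$ such that posting $\lambda+\zeta$, with a fresh uniform $\zeta\in[0,\delta]^m$ for each agent, has expected welfare at least $(1-12\eps)\opt-\delta\sum_jB_j$.
\end{Corollary}

\begin{proof}
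Attach an independent $\zeta$ to every request, including the samples. Replace each value $v(\theta)$ by $v(\theta)-\langle\zeta,a(\theta)\rangle$, and delete the decisions whose value becomes negative. The new instance is generic, its packing number is at most $\kappa$, and its LP value is at least $\opt-\delta\sum_jB_j$. Apply Theorem~\ref{thm:main} to it. Posting $\lambda$ in the new instance induces the same choices as posting $\lambda+\zeta$ in the original one, where the values are no smaller.
\end{proof}

\subsection{Related Work}

\paragraph{Dual Prices from Samples} Devanur and Hayes \cite{DH09}, Agrawal, Wang, and Ye \cite{AWY14}, and Molinaro and Ravi \cite{MR14} learn dual prices from a random prefix of the input, and they need budgets polynomial in $m$. Hsu et al.\ \cite{HMRRV16} study how Walrasian prices generalize to fresh buyers. D\"utting et al.\ \cite{DKLRS24} learn posted prices for combinatorial auctions. The closest work is \cite{TW26}, whose sample complexity theorem we improve. That paper also learns randomized prices from pricing queries, a model that we do not treat here.

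\paragraph{Logarithmic Dependence on the Number of Resources} For identically distributed or randomly ordered requests, budgets logarithmic in $m$ suffice when the prices may change during the sale \cite{AD15,GM16,DJSW19}. The results of \cite{GSW25,FSW26} cover heterogeneous agents, with prices that depend on the history or on the agent. None of these algorithms outputs a single price vector.

\paragraph{Sparse Approximation and Random Thresholds} Our count of load patterns is Maurey's sampling argument \cite{Pis81}, in the $\ell_\infty$ form used for games by Alth\"ofer \cite{Alt94} and by Lipton and Young \cite{LY94}. The idea that a random threshold which is approached is often crossed comes from the sparse vector technique \cite{DNRRV09} and from exponential-shift decompositions \cite{MPX13}. Perturbing the budgets adds a random linear term to the dual objective, as in objective perturbation for private learning \cite{CMS11}. Our contribution is to combine these tools to make an exact dual optimum sparse, and to derive the sample bound from this.

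\section{Sample Complexity for Learning Perturbed Dual Prices}\label{sec:sample}

This section proves our main result, which is the following guarantee for Algorithm~\ref{alg:main}.

\begin{Theorem}\label{thm:main}
Let $\eps\in(0,1/12]$. Consider a generic instance with packing number $\kappa$, and $N$ samples from each distribution. Put
\[
\ell=\ln\frac m\eps,\qquad L=\ln\frac{mnNA}\eps,\qquad
s=\min\left\{m,\ \left\lceil\frac{64\,\kappa\,\ell^3L}{\eps^2}\right\rceil\right\}.
\]
Suppose that
\begin{equation}\label{eq:assume}
B\ge\frac{3\ell}{\eps^2}\qquad\text{and}\qquad NB\ge\frac{128\,sL}{\eps^2}.
\end{equation}
With probability at least $1-4\eps$, Algorithm~\ref{alg:main} outputs a price vector with at most $s$ nonzero entries whose expected welfare is at least $(1-8\eps)\opt$. In particular, the overall expected welfare is at least $(1-12\eps)\opt$.
\end{Theorem}

Since $s\le m$, the least $N$ that satisfies \eqref{eq:assume} has $\ln N=O(\ln(mnA/\eps))$. Rescaling $\eps$ gives Theorems~\ref{thm:informal} and~\ref{thm:informal-sparse}.

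\begin{algorithm}[ht]
\caption{\textsc{Dual Pricing with Perturbed Budgets}}\label{alg:main}
\KwIn{the $nN$ sampled requests $(v_r,a_r,\Theta_r)$, the budgets, and $\eps$}
Set $\eta=\eps/\ell$. Draw independent exponential variables $Z_1,\dots,Z_m$ of mean $1$, and set $\beta_j=1-4\eps-\eta Z_j$\;
If some $\beta_j<1-5\eps$, output the zero vector and stop\;
Over probability distributions $x_r$ on $\Theta_r$, maximize $\frac1N\sum_{r,\theta}x_r(\theta)v_r(\theta)$ subject to $\frac1N\sum_{r,\theta}x_r(\theta)a_{r,j}(\theta)\le\beta_jB_j$ for all $j$\;
Output any optimal dual multipliers $\hat\lambda$ of these $m$ constraints\;
\end{algorithm}

\subsection{Proving Theorem~\ref{thm:main}}

\paragraph{Pre-processing.} Multiply the consumption and the budget of resource $j$ by $B/B_j$, and its price by $B_j/B$. This preserves the utilities, $\opt$, $\kappa$, and the algorithm. Consumption stays in $[0,1]^m$, and one new unit is at least one old unit. We therefore assume that every budget equals $B$.

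\paragraph{Notations.} Number the decisions of each request, and let $\theta^*(\lambda;\gamma)$ be the first decision of maximum utility. We measure demand as a fraction of the budget.
\begin{itemize}
\item The expected demand is $c(\lambda)=\frac1B\sum_i\E[a_i(\theta^*(\lambda;\gamma_i))]$. By genericity it does not depend on the tie-breaking rule.
\item The empirical demand is $\hat c(\lambda)=\frac1{NB}\sum_r a_r(\theta^*(\lambda;\gamma_r))$, where $r$ ranges over the $nN$ samples.
\item An \emph{allocation} $x$ assigns a probability distribution $x_r$ on $\Theta_r$ to each sample. Its load is $y(x)=\frac1{NB}\sum_{r,\theta}x_r(\theta)a_r(\theta)$.
\item $\Lambda_s$ is the set of vectors in $\R^m_{\ge0}$ with at most $s$ nonzero entries.
\end{itemize}
The four lemmas below assume the hypotheses of Theorem~\ref{thm:main}.

\paragraph{Only priced resources need high demand.} The first lemma adapts \cite[Lemma~2.2]{TW26}.

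\begin{Lemma}\label{lem:welfare}
Suppose that $c_j(\lambda)\le1-2\eps$ for all $j$, and that $c_j(\lambda)\ge1-7\eps$ whenever $\lambda_j>0$. Then the static pricing $\lambda$ has expected welfare at least $(1-8\eps)\opt$.
\end{Lemma}

\paragraph{Few constraints are tight.} The next lemma is the main step.

\begin{Lemma}\label{lem:sparse}
With probability at least $1-2\eps$ over the samples and $\beta$, every allocation $x$ with $y(x)\le\beta$ has $y_j(x)=\beta_j$ for at most $s$ resources $j$.
\end{Lemma}

\paragraph{Sparse prices generalize.} Call a sample \emph{tied} at $\lambda$ if two of its decisions have different consumption and equal utility.

\begin{Lemma}\label{lem:ties}
Almost surely, at every $\lambda\in\Lambda_s$ at most $s$ samples are tied.
\end{Lemma}

\begin{Lemma}\label{lem:uniform}
With probability at least $1-\eps$, all $\lambda\in\Lambda_s$ and $j\in[m]$ satisfy
\[
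|\hat c_j(\lambda)-c_j(\lambda)|\le\eps\max\{1,c_j(\lambda)\}.
\]
\end{Lemma}

We prove Lemma~\ref{lem:sparse} in Section~\ref{sec:sparse} and the other three in Appendix~\ref{app:omitted}. First we deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $j$ has $\Pr[\eta Z_j>\eps]=e^{-\ell}=\eps/m$. So with probability at least $1-4\eps$, every $\beta_j$ lies in $[1-5\eps,1-4\eps]$ and the conclusions of Lemmas~\ref{lem:sparse}--\ref{lem:uniform} hold. Assume this event.

Let $x^*$ be an optimal solution of the LP in Algorithm~\ref{alg:main}. By complementary slackness, $\hat\lambda_j>0$ implies $y_j(x^*)=\beta_j$. Lemma~\ref{lem:sparse} then gives $\hat\lambda\in\Lambda_s$.

Complementary slackness also shows that each $x^*_r$ is supported on decisions of maximum utility at $\hat\lambda$. A sample that is not tied therefore contributes the same vector to $y(x^*)$ and to $\hat c(\hat\lambda)$. By Lemma~\ref{lem:ties} and \eqref{eq:assume},
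\[
\|\hat c(\hat\lambda)-y(x^*)\|_\infty\le\frac{s}{NB}\le\eps .
\]
Thus $\hat c_j(\hat\lambda)\le1-3\eps$ for all $j$, and $\hat c_j(\hat\lambda)\ge1-6\eps$ whenever $\hat\lambda_j>0$.

Now apply Lemma~\ref{lem:uniform} at $\hat\lambda$. If $c_j(\hat\lambda)>1$, it would give $\hat c_j(\hat\lambda)>1-\eps$, which is false. So $c_j(\hat\lambda)\le1$, and $|\hat c_j(\hat\lambda)-c_j(\hat\lambda)|\le\eps$ for all $j$. Both hypotheses of Lemma~\ref{lem:welfare} follow, and that lemma completes the proof.
\end{proof}

\section{Sparsity under Exponentially Perturbed Budgets}\label{sec:sparse}

We derive Lemma~\ref{lem:sparse} from a statement that involves neither values nor optimality.

\begin{Theorem}\label{thm:sparse}
Let $\mathcal A\subseteq[0,1]^m$ be finite and nonempty, let $k\ge1$ and $\eta,\eps\in(0,1]$, and put
\[
\mathcal Y=\{y\in k\cdot\operatorname{conv}(\mathcal A):\ y\le\one\},\qquad
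T=\left\lceil\frac{3k\ln(4m)}{\eta^2}\right\rceil .
\]
Fix $\beta_0\in\R$ and let $\beta_j=\beta_0-\eta Z_j$, where the $Z_j$ are independent exponential variables of mean $1$. With probability at least $1-\eps$, every $y\in\mathcal Y$ with $y\le\beta$ satisfies
\[
|\{j:y_j=\beta_j\}|\le8\big(T\ln|\mathcal A|+\ln(1/\eps)\big).
\]
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm:sparse}}

A \emph{pattern} is a vector $\frac kT(u_1+\dots+u_T)$ with $u_1,\dots,u_T\in\mathcal A$. There are at most $|\mathcal A|^T$ patterns, and they do not depend on $\beta$.

\begin{Claim}\label{clm:net}
Every $y\in\mathcal Y$ has a pattern $z$ with $\|z-y\|_\infty\le\eta$.
\end{Claim}

\begin{proof}
Write $y/k$ as the mean of a distribution on $\mathcal A$. Draw $u_1,\dots,u_T$ independently from it, and let $z$ be the resulting pattern. Each $z_j$ is a sum of independent variables in $[0,k/T]$, and its mean is $y_j\le1$. By Theorem~\ref{thm:bernstein},
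\[
\Pr[\|z-y\|_\infty>\eta]\le2m\exp\left(-\frac{\eta^2T}{3k}\right)\le\frac12 .
\]
So some outcome has the required property.
\end{proof}

\begin{Claim}\label{clm:fixed}
For every fixed $z\in\R^m$ and $t\ge0$,
\[
\Pr\Big[\beta\ge z-\eta\one\ \text{ and }\ |\{j:\beta_j\le z_j+\eta\}|\ge t\Big]\le e^{-t/8}.
\]
\end{Claim}

\begin{proof}
Put $h_j=(\beta_0-z_j-\eta)/\eta$. Then $\beta_j\le z_j+\eta$ means $Z_j\ge h_j$, and $\beta_j<z_j-\eta$ means $Z_j>h_j+2$. For every real $h$,
\[
\Pr[Z_j>h+2\mid Z_j\ge h]\ge e^{-2}\ge\tfrac18 .
\]
Indeed, the conditional probability equals $e^{-2}$ when $h\ge0$, and it is at least $\Pr[Z_j>2]$ when $h<0$.

Condition on the set $J=\{j:Z_j\ge h_j\}$. The variables $Z_j$ remain independent, and each $j\in J$ violates $\beta_j\ge z_j-\eta$ with probability at least $1/8$. If $|J|\ge t$, the probability that there is no violation is at most $(7/8)^t\le e^{-t/8}$.
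\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $t=8(T\ln|\mathcal A|+\ln(1/\eps))$. Suppose that some $y\in\mathcal Y$ with $y\le\beta$ has $y_j=\beta_j$ for at least $t$ indices. Take a pattern $z$ for $y$ from Claim~\ref{clm:net}. Then $\beta\ge y\ge z-\eta\one$, and each of those indices has $\beta_j=y_j\le z_j+\eta$. So the event of Claim~\ref{clm:fixed} occurs for $z$. By a union bound over the patterns, this happens with probability at most $|\mathcal A|^Te^{-t/8}=\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

We first show that the packing number of the sample is not much larger than $\kappa$.

\begin{Claim}\label{clm:kappa}
With probability at least $1-\eps$ over the samples, every allocation $x$ with $y(x)\le\one$ satisfies
\[
\frac1{NB}\sum_{r,\theta}x_r(\theta)\|a_r(\theta)\|_\infty\le2\kappa .
\]
\end{Claim}

\begin{proof}
The program that defines $\kappa$ is convex and has $m$ budget constraints, which the null decisions satisfy strictly. By Lagrangian duality there is a vector $p\in\R^m_{\ge0}$ such that
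\[
\|p\|_1+\frac1B\sum_i\E[g(\gamma_i)]\le\kappa,
\qquad\text{where}\quad
g(\gamma)=\max_\theta\big(\|a(\theta)\|_\infty-\langle p,a(\theta)\rangle\big)\in[0,1].
\]
The sum $G=\sum_rg(\gamma_r)$ has mean $N\sum_i\E[g(\gamma_i)]\le NB\kappa$. By Theorem~\ref{thm:bernstein} and \eqref{eq:assume}, we have $G\le\E[G]+NB\kappa$, except with probability $e^{-NB\kappa/3}\le\eps$. In that case every $x$ with $y(x)\le\one$ satisfies
\[
\frac1{NB}\sum_{r,\theta}x_r(\theta)\|a_r(\theta)\|_\infty
\le\langle p,y(x)\rangle+\frac G{NB}
\le\|p\|_1+\frac{\E[G]}{NB}+\kappa\le2\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Fix samples for which the conclusion of Claim~\ref{clm:kappa} holds. Let $\mathcal A$ consist of the zero vector and all vectors $a_r(\theta)/\|a_r(\theta)\|_\infty$ with $a_r(\theta)\ne0$. Each menu contains a null decision, so $|\mathcal A|\le nNA$.

If $y(x)\le\beta$, then $y(x)\le\one$. By the claim, $y(x)$ is then a nonnegative combination of vectors in $\mathcal A$ with total weight at most $2\kappa$. Since $0\in\mathcal A$, it lies in $2\kappa\cdot\operatorname{conv}(\mathcal A)$.

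The vector $\beta$ is independent of the samples, so Theorem~\ref{thm:sparse} applies with $k=2\kappa$, $\eta=\eps/\ell$, and $\beta_0=1-4\eps$. Since $\ln(4m)\le\ell$, we have $T\le7\kappa\ell^3/\eps^2$. Except with a further probability $\eps$, the number of tight constraints is therefore at most
\[
8(T+1)L\le64\kappa\ell^3L/\eps^2 .
\]
It is also at most $m$, and hence at most $s$.
\end{proof}

\begin{thebibliography}{DNRRV09}

\bibitem[AD15]{AD15} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.

\bibitem[Alt94]{Alt94} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 1994.

\bibitem[AWY14]{AWY14} S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 2014.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

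\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 2011.

\bibitem[DH09]{DH09} N.~R. Devanur and T.~P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. In \emph{EC}, 2009.

\bibitem[DJSW19]{DJSW19} N.~R. Devanur, K.~Jain, B.~Sivan, and C.~A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. \emph{Journal of the ACM}, 2019.

\bibitem[DKLRS24]{DKLRS24} P.~D\"utting, T.~Kesselheim, B.~Lucier, R.~Reiffenh\"auser, and S.~Singla. Online combinatorial allocations and auctions with few samples. In \emph{FOCS}, 2024.

\bibitem[DNRRV09]{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan. On the complexity of differentially private data release. In \emph{STOC}, 2009.

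\bibitem[FSW26]{FSW26} M.~Faw, S.~Singla, and Y.~Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

\bibitem[GM16]{GM16} A.~Gupta and M.~Molinaro. How the experts algorithm can help solve LPs online. \emph{Mathematics of Operations Research}, 2016.

\bibitem[GSW25]{GSW25} R.~Ghuge, S.~Singla, and Y.~Wang. Single-sample and robust online resource allocation. In \emph{STOC}, 2025.

\bibitem[Hau92]{Hau92} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 1992.

\bibitem[HMRRV16]{HMRRV16} J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth, and R.~Vohra. Do prices coordinate markets? In \emph{STOC}, 2016.

\bibitem[LY94]{LY94} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem[MPX13]{MPX13} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

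\bibitem[MR14]{MR14} M.~Molinaro and R.~Ravi. The geometry of online packing linear programs. \emph{Mathematics of Operations Research}, 2014.

\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[TW26]{TW26} Y.~Teng and Y.~Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

\end{thebibliography}

\appendix

\section{Basic Probability Inequalities}

Both bounds are standard; see \cite[Chapter~2]{BLM13}. The first is Bernstein's inequality with the variance bounded by $M\mu$.

\begin{Theorem}[Bernstein]\label{thm:bernstein}
Let $X$ be a sum of independent random variables in $[0,M]$, with $\E[X]\le\mu$. For $0<t\le\mu$, each of $\Pr[X\ge\E[X]+t]$ and $\Pr[X\le\E[X]-t]$ is at most $\exp(-t^2/(3M\mu))$.
\end{Theorem}

\begin{Theorem}[Hoeffding]\label{thm:hoeffding}
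Let $\sigma_r$ be independent uniform signs, and let the real numbers $d_r$ satisfy $\sum_rd_r^2\le V$ with $V>0$. For $t>0$, we have $\Pr[|\sum_r\sigma_rd_r|\ge t]\le2\exp(-t^2/(2V))$.
\end{Theorem}

\section{Omitted Proofs from Section~\ref{sec:sample}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:welfare}}

\begin{proof}
By genericity, almost surely all of agent $i$'s best decisions at $\lambda$ have the same consumption $X_i$, and hence the same value $V_i$. Let $U=\sum_i\E[V_i-\langle\lambda,X_i\rangle]\ge0$. Weak duality for \eqref{eq:lp} gives $\opt\le U+B\|\lambda\|_1$. Therefore
\[
\sum_i\E[V_i]=U+B\langle\lambda,c(\lambda)\rangle\ge U+(1-7\eps)B\|\lambda\|_1\ge(1-7\eps)\opt .
\]

Let $\mathcal E_i$ be the event that $\sum_{i'\ne i}X_{i',j}\le B-1$ for every $j$. Each of these sums has mean at most $(1-2\eps)B$, and $\eps B\ge1$. By Theorem~\ref{thm:bernstein} and \eqref{eq:assume},
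\[
\Pr[\mathcal E_i]\ge1-me^{-\eps^2B/3}\ge1-\eps .
\]
Suppose $\mathcal E_i$ holds, and take any arrival order. By induction along the order, every agent up to and including $i$ finds at least one unit of each resource and takes a best decision. So agent $i$ obtains $V_i$. The event $\mathcal E_i$ is independent of $V_i$, and values are nonnegative. Hence the expected welfare is at least $(1-\eps)\sum_i\E[V_i]\ge(1-8\eps)\opt$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
Fix a set $J$ of $s$ resources, distinct samples $r_1,\dots,r_{s+1}$, and a pair of decision numbers for each of these samples. There are finitely many such choices. It suffices to show that almost surely no $\lambda\ge0$ supported on $J$ ties all $s+1$ pairs.

Let $P_0$ be the set of nonnegative vectors supported on $J$. Let $P_t$ be the set of points of $P_{t-1}$ at which the two chosen decisions of $r_t$ have equal utility. If these decisions do not both exist, or have the same consumption, put $P_t=\emptyset$. Each $P_t$ is closed and convex.

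Condition on $\gamma_{r_1},\dots,\gamma_{r_{t-1}}$. If $P_{t-1}\ne\emptyset$, let $\lambda^\circ$ be its point of least Euclidean norm. The sample $r_t$ is independent of $\lambda^\circ$, so genericity gives $\lambda^\circ\notin P_t$ almost surely. Then $P_t$ is empty, or it is cut out of $P_{t-1}$ by an affine equation that fails at $\lambda^\circ$. In the second case $\dim P_t<\dim P_{t-1}$. Since $\dim P_0=s$, the set $P_{s+1}$ is almost surely empty.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use symmetrization with relative error, as in \cite{Hau92}. We give the details because the samples are not identically distributed.

\begin{proof}
Draw an independent second sample $(\gamma'_r)$, where $\gamma'_r$ has the same distribution as $\gamma_r$, and let $\hat c'$ be its empirical demand. Let $\mathcal F$ be the event that the conclusion of the lemma fails. Let $\mathcal G$ be the event that some $\lambda\in\Lambda_s$ and $j\in[m]$ satisfy
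\begin{equation}\label{eq:sym}
|\hat c_j(\lambda)-\hat c'_j(\lambda)|\ge\frac\eps8\big(1+\hat c_j(\lambda)+\hat c'_j(\lambda)\big).
\end{equation}

\emph{Symmetrization.} Fix a first sample in $\mathcal F$ and a violating pair $(\lambda,j)$. Put $M=\max\{1,c_j(\lambda)\}$. The variance of $\hat c'_j(\lambda)$ is at most $M/(NB)$. By Chebyshev's inequality,
\[
\Pr\big[|\hat c'_j(\lambda)-c_j(\lambda)|\le\eps M/2\big]\ge1-\frac4{\eps^2NB}\ge\frac12 .
\]
When this occurs, $\Delta=|\hat c_j(\lambda)-\hat c'_j(\lambda)|$ is at least $\eps M/2$, and
\[
1+\hat c_j(\lambda)+\hat c'_j(\lambda)\le1+2\hat c'_j(\lambda)+\Delta\le(3+\eps)M+\Delta\le\Big(\frac6\eps+3\Big)\Delta\le\frac8\eps\,\Delta .
\]
This is \eqref{eq:sym}. Hence $\Pr[\mathcal F]\le2\Pr[\mathcal G]$.

\emph{Counting choices.} Fix both samples and a set $J$ of $s$ resources. For prices supported on $J$, the choices $\theta^*$ of all $2nN$ requests are determined by the signs of $H\le nNA^2$ utility differences. These are affine functions on $\R^s$.

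Let $f(H,s)$ be the largest possible number of sign vectors in $\{-,0,+\}^H$ of $H$ affine functions on $\R^s$. A new hyperplane splits a sign class into at most three parts, and only if it meets the class. So $f(H,s)\le f(H-1,s)+2f(H-1,s-1)$, and induction gives $f(H,s)\le(2H+1)^s$. There are at most $m^s$ sets $J$. The vectors in $\Lambda_s$ therefore induce at most $(3mnNA^2)^s\le e^{2sL}$ profiles of choices.

\emph{Random swaps.} Exchange $\gamma_r$ and $\gamma'_r$ with probability $1/2$, independently for each $r$. This preserves the joint distribution of the two samples. Fix a profile and a resource $j$, and let $u_r,u'_r\in[0,1]$ be the amounts of $j$ that $\gamma_r$ and $\gamma'_r$ consume in this profile.

The quantity $S=\frac1{NB}\sum_r(u_r+u'_r)$ is unchanged by the swaps, and $\sum_r(u_r-u'_r)^2\le NBS$. If $S=0$, then \eqref{eq:sym} cannot hold. Otherwise, by Theorem~\ref{thm:hoeffding}, it holds with probability at most
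\[
2\exp\left(-\frac{\eps^2NB(1+S)^2}{128\,S}\right)\le2\exp\left(-\frac{\eps^2NB}{32}\right)\le2e^{-4sL},
\]
where we used $(1+S)^2\ge4S$ and \eqref{eq:assume}. A union bound over the profiles and the resources gives
\[
\Pr[\mathcal F]\le2\cdot m\,e^{2sL}\cdot2e^{-4sL}\le4me^{-2L}\le\eps.\qedhere
\]
\end{proof}

\end{document}
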